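# Separating Algebraic Inclusion from Nested Markov Inclusion of Maximal Arid Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with latent confounders defines both a linear model and a nonparametric nested Markov model. For maximal arid graphs, Van Ommen (2024) showed that inclusion of nested Markov models implies algebraic inclusion of the linear models, gave an efficient test for the latter, and conjectured the converse. We refute this conjecture on four nodes. More strongly, any two finite partial orders, one contained in the other, occur as the two inclusion orders of a family of such graphs. Deciding nested Markov inclusion is P-hard even for pairs that pass the algebraic test. The converse does hold to first order at the uniform distribution, and this order is optimal.

## 1 Introduction

Many causal discovery methods move between candidate graphs whose models are contained in one another. To design such a method, or to interpret a likelihood ratio between two graphs, we need to know when an inclusion holds.

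If the graphs impose only conditional independences, the answer is the same for Gaussian and for discrete data. Latent confounders give rise to further equalities, of which the Verma constraint is the simplest (Robins, 1986; Verma and Pearl, 1991). In linear structural equation models, these appear as *algebraic constraints* on the covariance matrix. Without parametric assumptions, they define the *nested Markov model* (Richardson et al., 2023).

On *maximal arid graphs (MArGs)*, the two theories are closely linked: the linear model is exactly the Gaussian part of the nested Markov model (Shpitser et al., 2018). Van Ommen (2024, Theorem 10) deduces that nested Markov inclusion implies algebraic inclusion, and conjectures the converse. His Algorithm 2 decides algebraic inclusion in randomized polynomial time. Every acyclic directed mixed graph has the same nested Markov model as some MArG, so the conjecture would carry this algorithm over to discrete and nonparametric models.

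In this paper, we ask how much of the converse is true, and obtain four answers.

- The conjecture fails on four nodes, for the Verma constraint itself (Example 1). Almost every directed acyclic graph is the smaller member of a counterexample (Corollary 3).
- On pairwise inequivalent graphs, the known implication is the only relation between the two inclusion orders (Theorem 4).
- Among pairs for which algebraic inclusion holds, deciding nested Markov inclusion is P-hard (Theorem 6).
- Algebraic inclusion implies inclusion of the tangent spaces of the discrete models at the uniform distribution (Theorem 7 and Corollary 8). It does not imply inclusion to second order.

Related work follows in Section 1.1 and definitions in Section 2. Section 3 contains the counterexamples and the lower bound, and Section 4 the partial converse. We close with a discussion in Section 5 and a conclusion in Section 6.

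### 1.1 Related Work

The closest work is that of Van Ommen (2024). Building on Richardson and Spirtes (2002), his Theorem 9 shows that algebraic inclusion and ordinary Markov inclusion agree on maximal ancestral graphs. His evidence for the conjecture on MArGs comes from fitting algebraically *equivalent* graphs of up to five nodes to discrete data. Our counterexamples are strict inclusions, which that experiment did not examine.

Freni et al. (2026) use the linear Gaussian model of a MArG when checking formulas for interventional distributions. Our examples show that an identity between such formulas can hold on that entire model and fail for binary variables. An older mismatch between parametric models and the Verma constraint is the g-null paradox (Robins and Wasserman, 1997). There a parametric assumption makes the constraint too hard to satisfy, whereas here it makes it too easy.

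Evans (2018) describes the tangent space of a discrete nested Markov model by its *parameterizing sets*, and Evans (2020) studies the role of tangent spaces in model selection. For maximal ancestral graphs, the corresponding sets characterize Markov equivalence (Hu and Evans, 2020). Our proof of Theorem 7 uses a Gaussian analogue of the parity constructions of Evans (2018, 2021).

## 2 Preliminaries

An *acyclic directed mixed graph (ADMG)* $G$ on a node set $V$ has directed and bidirected edges and no directed cycle. It is a *DAG* if it has no bidirected edges. We write $G_R$ for the subgraph induced by $R$, and $\mathrm{pa}(R)$ for the set of parents of nodes in $R$. A *sink* is a node without children. A set $R$ is *ancestral* if $\mathrm{pa}(R)\subseteq R$, and *bidirected-connected* if the bidirected edges of $G_R$ connect it. A *district* is a maximal bidirected-connected set.

The linear model $\mathcal M(G)$ consists of the covariance matrices
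$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1},$$
where $\Lambda$ is supported on the directed edges, and $\Omega$ is positive definite and supported on the diagonal and the bidirected edges. The *algebraic model* $\overline{\mathcal M}(G)$ is cut out by the polynomials that vanish on $\mathcal M(G)$. Thus $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$ iff every polynomial vanishing on $\mathcal M(G')$ vanishes on $\mathcal M(G)$. This holds in particular if $\mathcal M(G)\subseteq\mathcal M(G')$.

A graph is *arid* if no bidirected-connected set of two or more nodes induces a subgraph with only one sink. We refer to Shpitser et al. (2018) for maximality, and need only an immediate consequence of their definition:

> $(*)$ An arid graph in which nonadjacent nodes always lie in different districts is a MArG.

All DAGs satisfy this condition, as do all other graphs we construct.

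### 2.1 Nested Markov Models

Each variable has a fixed finite range with at least two values, and all distributions are strictly positive. When we consider Gaussians or other positive densities, sums are to be read as integrals.

A *kernel* on $R\subseteq V$ is a distribution $q(x_R)$ that may depend on $x_{V\setminus R}$ as parameters. It is *free of* $x_w$ if it does not depend on $x_w$. Fix a topological order $<$ of $G$. There are two kinds of *step* from a kernel $q$ on $R$:

- a *margin step* passes to the margin $q(x_T)$, for a nonempty ancestral set $T$ of $G_R$;
- a *district step* passes to $\prod_{d\in D}q(x_d\mid x_{\{u\in R\,:\,u<d\}})$, for a district $D$ of $G_R$.

A distribution $p$ belongs to the *nested Markov model* $\mathcal M_n(G)$ if every sequence of steps from $p$ gives a kernel, on $R$ say, that is free of all variables outside $R\cup\mathrm{pa}(R)$. This is the recursive factorization of Evans and Richardson (2019). It does not depend on the order, and agrees with the definition of Richardson et al. (2023).

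We will use the following result of Shpitser et al. (2018, Theorem 35):

> $(**)$ For a MArG $G$, a nonsingular Gaussian distribution satisfies the nested Markov constraints of $G$ iff its covariance matrix is in $\mathcal M(G)$.

The next lemma records two standard ways of building graphs. Both preserve the condition in $(*)$, because neither creates a new bidirected-connected set of two or more nodes.

**Lemma 1.**

*(a) Let $G$ arise from a graph $H$ on $W$ by adding nodes one at a time, each with only incoming directed edges at the time it is added. Then $p\in\mathcal M_n(G)$ iff $p(x_W)\in\mathcal M_n(H)$ and $p=p(x_W)\prod_{u\notin W}p(x_u\mid x_{\mathrm{pa}(u)})$.*

*(b) The nested Markov model of a disjoint union of graphs consists of the products of members of their models.*

### 2.2 Graphs With a Single Constraint

Let $r\ge1$, and list the nodes in groups as
$$A_0,\ v_0,\ A_1,\ v_1,\ \dots,\ A_r,\ v_r,\ Y.$$
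Each $v_i$ is a single node, and only $A_0$ may be empty. Put $w=v_0$ and choose $y\in Y$. The *ladder* on this list has the following edges:

- $a\to v_i$ for each $a\in A_i$;
- $v_i\to u$ for each $u$ listed after $v_i$, except that $w\to y$ is omitted;
- a bidirected edge between every remaining pair other than $\{w,y\}$.

Let $R_i$ consist of $A_i$ and all later groups, with $R_{r+1}=Y$. Starting from $q_0=p$, define kernels $q_i$ on $R_i$ by
$$q_{i+1}(x_{R_{i+1}})=\sum_{x_{A_i}}q_i(x_{A_i})\,q_i(x_{R_{i+1}}\mid x_{A_i},x_{v_i})=\sum_{x_{A_i}}\frac{q_i(x_{R_i})}{q_i(x_{v_i}\mid x_{A_i})}.\tag{1}$$
In words, stage $i$ applies the adjustment formula with treatment $v_i$ and covariates $A_i$. Write $\Phi=q_{r+1}(x_y)$.

**Lemma 2.** *A ladder satisfies the condition in $(*)$. A distribution is in its nested Markov model iff $\Phi$ is free of $x_w$.*

Lemmas 1 and 2 are proved in Appendix A. The proofs apply equally to positive densities.

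All our counterexamples rest on one observation about (1). For real-valued variables, translating $q_i$ along a coordinate in $A_i$ leaves $q_{i+1}$ unchanged, by a change of variable in the integral. We call this *translation invariance*. In a linear model, $x_w$ can only translate other variables. In a discrete model, it can also change what they reveal about one another.

## 3 Counterexamples

The distributions we use to refute an inclusion are binary and factorize according to a DAG. They carry over to larger ranges: split each range into two parts, and draw the variable uniformly from the part selected by its bit. This preserves the factorization, and changes each $q_i$ only by these uniform factors. So all results hold for every choice of finite ranges.

### 3.1 Small Graphs

**Example 1.** Consider the MArGs
$$G:\quad w\to m,\quad v\to m,\quad b\to m,$$
$$G':\quad w\to m\to v\to b,\quad w\to v,\quad m\leftrightarrow b.$$
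The graph $G'$ is the ladder on the list $\varnothing,w,\{m\},v,\{b\}$. Its constraint is the Verma constraint: the kernel
$$\kappa(x_b\mid x_w,x_v)=\sum_{x_m}p(x_m\mid x_w)\,p(x_b\mid x_w,x_m,x_v)\tag{2}$$
must be free of $x_w$.

To see that $\mathcal M(G)\subseteq\mathcal M(G')$, take $\Sigma\in\mathcal M(G)$. Let $\epsilon_w=X_w$, and let $\epsilon_m$ and $\epsilon_v$ be the residuals of regressing $X_m$ on $X_w$, and $X_v$ on $(X_w,X_m)$. Put $\epsilon_b=X_b-\beta X_v$ with $\beta=\mathrm{Cov}(X_b,\epsilon_v)/\mathrm{Var}(\epsilon_v)$. Then $\epsilon_b$ is uncorrelated with $\epsilon_v$ by the choice of $\beta$. It is uncorrelated with $\epsilon_w$ because $\sigma_{wb}=\sigma_{wv}=0$. Only $\epsilon_m$ and $\epsilon_b$ can be correlated, so $\Sigma\in\mathcal M(G')$.

Now let all variables take values $\pm1$. Let $X_w,X_v,X_b$ be independent and uniform, and for $0<\varepsilon<1/2$ put
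$$p(x_m\mid x_w,x_v,x_b)=\tfrac12\bigl(1+\varepsilon x_m(x_b+x_wx_v)\bigr).\tag{3}$$
This distribution is in $\mathcal M_n(G)$. It has $p(x_m\mid x_w)=1/2$ and
$$E[X_b\mid x_w,x_m,x_v]=\frac{\varepsilon x_m}{1+\varepsilon x_mx_wx_v}.$$
Averaging over $x_m$ gives
$$\sum_{x_b}x_b\,\kappa(x_b\mid x_w,x_v)=-\theta x_wx_v,\qquad \theta=\frac{\varepsilon^2}{1-\varepsilon^2}.\tag{4}$$
This depends on $x_w$. Hence $\mathcal M_n(G)\not\subseteq\mathcal M_n(G')$, and the conjecture is false.

Both arguments remain valid if we add $v\to b$ to $G$. So the conjecture fails even when the linear models differ by only one dimension.

Using non-Gaussian noise or higher moments would not reveal the difference. Suppose $X_m=g(X_w)+Z$, where $(Z,X_v,X_b)$ has any positive density and is independent of $X_w$. Then (2) is free of $x_w$ by translation invariance.

The example can be embedded in most DAGs.

**Corollary 3.** *Let $G$ be a DAG in which some node has three pairwise nonadjacent parents. Then there is a MArG $G'$ with $\mathcal M(G)\subseteq\mathcal M(G')$ and $\mathcal M_n(G)\not\subseteq\mathcal M_n(G')$.*

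*Proof.* Call the node $m$ and the parents $w,v,b$, where $w$ is the last of the three in a topological order of $G$. Let $G'$ be the ladder on $\mathrm{pa}_G(w),w,\{m\},v,Y$, where $Y$ holds all remaining nodes and $y=b$. Then $\Phi$ is obtained by applying (2) to the margin $q_1(x_m,x_v,x_b)$.

For a Gaussian distribution in the model of $G$, the variable $x_w$ affects only the mean of this margin. As $(X_v,X_b)$ is independent of $X_w$ given $X_{\mathrm{pa}_G(w)}$, it affects only the mean of $X_m$. Translation invariance, Lemma 2 and $(**)$ give $\mathcal M(G)\subseteq\mathcal M(G')$.

For the non-inclusion, use the distribution of Example 1 with all other variables independent. Then $\Phi=\kappa$, which depends on $x_w$. ∎

Among the DAGs on $n$ nodes with a given topological order, the fraction not covered by Corollary 3 is at most $(63/64)^{\lfloor n/4\rfloor}$, as we see by considering disjoint sets of four nodes. The next example shows that $G$ need not have any colliders.

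**Example 2.** Let $G$ be the Markov chain $w\to m\to a\to b\to v$, and let $G'$ be the ladder on $\{a\},w,\{m\},v,\{b\}$. Here
$$q_1(x_m,x_v,x_b)=\sum_{x_a}p(x_a)\,p(x_m\mid x_a,x_w)\,p(x_b\mid x_a)\,p(x_v\mid x_b).$$
In the Gaussian case $x_w$ only translates $x_m$, so $\mathcal M(G)\subseteq\mathcal M(G')$.

Now take values in $\{0,1\}$. Let $X_w$ be uniform, and let $X_m=1$ with probability $\delta$ if $X_w=0$ and with probability $1/2$ otherwise. Let each later variable copy its parent with error probability $1/4$. By Bayes' rule,
$$\Phi(x_b=1\mid x_w,x_v=1)=E_{q_1}[\psi(\pi)],\qquad \pi=q_1(x_b=1\mid X_m),\qquad \psi(\pi)=\frac{3\pi}{1+2\pi}.$$
The mean of $\pi$ is $p(x_b=1)$ for both values of $x_w$. As $\delta\to0$, the variance of $\pi$ tends to zero for $x_w=0$, and to a positive limit for $x_w=1$. Since $\psi$ is strictly concave, $\Phi$ depends on $x_w$ for small $\delta$.

### 3.2 Realizing Any Two Orders

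A weaker link between the two inclusion orders might survive these examples. For instance, in a chain of algebraic inclusions, enough nested Markov inclusions might force further ones, beyond those given by transitivity. The following theorem excludes every rule of this kind.

**Theorem 4.** *Let $\preceq_n$ and $\preceq_a$ be partial orders on $\{1,\dots,k\}$ such that $i\preceq_n j$ implies $i\preceq_a j$. Then there are MArGs $G_1,\dots,G_k$ on a common set of $3k(k+1)$ nodes such that*
$$\mathcal M_n(G_i)\subseteq\mathcal M_n(G_j)\iff i\preceq_n j,$$
$$\overline{\mathcal M}(G_i)\subseteq\overline{\mathcal M}(G_j)\iff\mathcal M(G_i)\subseteq\mathcal M(G_j)\iff i\preceq_a j.$$

For the proof, we build a chain of linear models whose discrete counterparts alternately violate and satisfy a constraint. We obtain it by connecting copies of Example 1 in series.

Let $W_0=\{b_0\}$ and $W_i=W_{i-1}\cup\{m_i,v_i,b_i\}$. *Adding star $i$* means adding $v_i$ and $b_i$ without parents, and then $m_i$ with parents $b_{i-1},v_i,b_i$. Let $L_i$ be the ladder on the list
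$$\varnothing,\ b_0,\ \{m_1\},\ v_1,\ \{b_1,m_2\},\ v_2,\ \dots,\ \{b_{i-1},m_i\},\ v_i,\ \{b_i\},$$
and let $\Phi_i$ be its final kernel, computed from $p(x_{W_i})$. For $1\le i\le k$, define two MArGs on $W_k$:

- $U_i$ is a complete DAG on $W_{i-1}$ with stars $i,\dots,k$ added;
- $C_i$ is $L_i$ with stars $i+1,\dots,k$ added.

**Lemma 5.**

*(a) For $i<j$, we have $\mathcal M_n(U_i)\subseteq\mathcal M_n(U_j)$, $\mathcal M_n(C_i)\subseteq\mathcal M_n(U_j)$ and $\mathcal M_n(C_i)\subseteq\mathcal M_n(C_j)$.*

*(b) For all $i$ and $j$, we have $\mathcal M_n(U_i)\not\subseteq\mathcal M_n(C_j)$.*

*(c) $\mathcal M(U_1)\subseteq\mathcal M(C_1)\subseteq\mathcal M(U_2)\subseteq\dots\subseteq\mathcal M(U_k)\subseteq\mathcal M(C_k)$.*

*Proof.* Say that $p$ *obeys star $i$* if
$$p(x_{W_i})=p(x_{W_{i-1}})\,p(x_{v_i})\,p(x_{b_i})\,p(x_{m_i}\mid x_{b_{i-1}},x_{v_i},x_{b_i}).$$
By Lemma 1, $p\in\mathcal M_n(U_i)$ iff it obeys stars $i,\dots,k$. By Lemmas 1 and 2, $p\in\mathcal M_n(C_i)$ iff it obeys stars $i+1,\dots,k$ and $\Phi_i$ is free of $x_{b_0}$.

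Let $\kappa_i$ be the kernel (2) with $(w,m,v,b)=(b_{i-1},m_i,v_i,b_i)$, so that $\Phi_1=\kappa_1$. Suppose $p$ obeys star $i\ge2$. Stages $0,\dots,i-1$ of (1) are the same for $L_i$ as for $L_{i-1}$, and do not sum over any variable of star $i$. So they produce
$$q_i=\Phi_{i-1}(x_{b_{i-1}})\,p(x_{m_i},x_{v_i},x_{b_i}\mid x_{b_{i-1}}).$$
The last stage then gives
$$\Phi_i(x_{b_i})=\sum_{x_{b_{i-1}}}\Phi_{i-1}(x_{b_{i-1}})\,\kappa_i(x_{b_i}\mid x_{b_{i-1}},x_{v_i}).\tag{5}$$

(a) The first two inclusions follow directly from the description of the models. For the third, (5) shows that freedom from $x_{b_0}$ passes from $\Phi_i$ to $\Phi_{i+1},\dots,\Phi_j$.

(b) Let all $b$- and $v$-variables be independent and uniform, and use (3) in every star. This distribution lies in every $\mathcal M_n(U_i)$. By (4) and (5), the mean of $\Phi_j$ is $(-\theta)^jx_{b_0}x_{v_1}\cdots x_{v_j}$, so it lies in no $\mathcal M_n(C_j)$.

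(c) If a Gaussian distribution obeys star $i$, then $\kappa_i$ is free of $x_{b_{i-1}}$ by translation invariance. Hence $\Phi_i=\kappa_i$ is free of $x_{b_0}$. By $(**)$, this gives $\mathcal M(U_i)\subseteq\mathcal M(C_i)$. The inclusion $\mathcal M(C_i)\subseteq\mathcal M(U_{i+1})$ follows from $(**)$ and the argument for (a). ∎

*Proof of Theorem 4.* Renumber the elements so that $i\preceq_a j$ implies $i\le j$. The graph $G_i$ is a disjoint union with two parts for each $s\in\{1,\dots,k\}$:

- a *large part*, equal to $U_i$ if $s\preceq_n i$ and to $C_i$ otherwise;
- a *small part* of two nodes, joined by a directed edge iff $s\preceq_a i$.

This uses $k(3k+1)+2k$ nodes. Inclusion of linear models, and by Lemma 1(b) of nested Markov models, can be checked part by part. Let $i\ne j$.

If $i\preceq_a j$, then $i<j$. Lemma 5(c) gives inclusion of the linear models on the large parts, and transitivity of $\preceq_a$ gives it on the small parts. If $i\not\preceq_a j$, the small part for $s=i$ has an edge in $G_i$ but not in $G_j$. Then a covariance vanishes on $\mathcal M(G_j)$ but not on $\mathcal M(G_i)$, so algebraic inclusion fails.

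If $i\preceq_n j$, then $i\preceq_a j$, so $i<j$ and the small parts are included as before. By transitivity of $\preceq_n$, no large part equals $U_i$ in $G_i$ and $C_j$ in $G_j$. So Lemma 5(a) applies to all of them. If $i\not\preceq_n j$, the large part for $s=i$ is exactly such a pair, and Lemma 5(b) applies. ∎

The pair $(U_1,C_k)$ also shows that minimal counterexamples can be arbitrarily large. Deleting any one of the $3k$ edges of $U_1$ makes some $\kappa_i$ free of $x_{b_{i-1}}$, which by (5) restores nested Markov inclusion.

### 3.3 Hardness of the Remaining Problem

We could also try to repair the conjecture with a side condition on the two graphs, to be checked after the algebraic test has succeeded. We show that such a condition would have to evaluate arbitrary Boolean circuits.

**Theorem 6.** *Deciding whether $\mathcal M_n(G)\subseteq\mathcal M_n(G')$ is P-hard under logspace reductions, even when restricted to pairs such that*

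- *$\mathcal M(G)\subseteq\mathcal M(G')$;*
- *$G$ is a DAG with at most two parents per node and no directed path of length two;*
- *$G'$ is a MArG with exactly one nonadjacent pair.*

*Proof.* We reduce from the monotone circuit value problem, which is P-complete (Goldschlager, 1977). We may assume that the circuit has a constant true node $t$ and a constant false node, followed by gates that each take the AND or the OR of two distinct earlier nodes. Let $Y$ be its set of nodes and $y$ its output gate. We construct a pair for which inclusion holds iff $y$ is false. This suffices because P is closed under complement.

*Construction.* Go through the gates in order, and list triples that we call *rules*. A gate $g=a\wedge b$ contributes $(a,b,g)$. A gate $g=a\vee b$ contributes $(a,t,g)$ and $(b,t,g)$. A rule *fires* if its first two entries are true. So a gate is true iff one of its rules fires.

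Write these rules as $(a_i,b_i,g_i)$ for $1\le i<r$. Append $(a_r,b_r,g_r)=(y,t,w)$, where $w$ is a new node. For $1\le i\le r$, introduce nodes $m_i$ and $v_i$. The DAG $G$ has the edges
$$a_i\to v_i,\qquad b_i\to m_i\leftarrow g_i\qquad(1\le i\le r),$$
and $G'$ is the ladder on $\varnothing,w,\{m_1\},v_1,\dots,\{m_r\},v_r,Y$. Both can be produced in logarithmic space.

Let $p$ factorize according to $G$. By induction using (1), for $1\le i\le r+1$,
$$q_i=f_i(x_Y)\prod_{j=i}^r p(x_{v_j}\mid x_{a_j})\,p(x_{m_j}\mid x_{b_j},x_{g_j}),$$
where $f_1=\prod_{u\in Y}p(x_u)$ and
$$f_{i+1}=f_i\cdot p(x_{v_i}\mid x_{a_i})\cdot h_i,\qquad h_i=\sum_{x_{m_i}}\frac{p(x_{m_i}\mid x_{b_i},x_{g_i})}{q_i(x_{v_i}\mid x_{m_i})}.\tag{6}$$
The kernels $f_1,\dots,f_r$ are free of $x_w$. If $X_{v_i}$ and $X_{m_i}$ are independent under $q_i$, then $h_i=1/q_i(x_{v_i})$ is constant in $x_Y$.

*Linear models.* For Gaussian $p$, the variable $x_w$ enters $q_r$ only by translating $x_{m_r}$. So $\Phi$ is free of $x_w$. By Lemma 2 and $(**)$, $\mathcal M(G)\subseteq\mathcal M(G')$ for every circuit.

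*If $y$ is false, inclusion holds.* We claim that for $i\le r$, the distribution $f_i$ is a product of one-variable factors and of one factor on $\{b_j,g_j\}$ for each firing rule $j<i$. These pairs consist of true nodes. So the claim implies that under $f_i$, each false node is independent of the rest of $Y$.

The claim holds for $f_1$. By (6), it remains to show that $h_i$ is constant if rule $i<r$ does not fire. In that case $a_i\notin\{b_i,g_i\}$. Either $a_i$ is false, or the rule comes from an AND gate with both $b_i$ and $g_i$ false. In both cases $X_{a_i}$ is independent of $(X_{b_i},X_{g_i})$ under $f_i$. Hence $X_{v_i}$ is independent of $X_{m_i}$, which proves the claim.

If $y$ is false, then $X_y$ is independent of $X_t$ under $f_r$. So $h_r=1/q_r(x_{v_r})$ for every $x_w$, and this is free of $x_w$. Therefore $f_{r+1}$ and $\Phi$ are free of $x_w$, and $p\in\mathcal M_n(G')$.

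*If $y$ is true, inclusion fails.* Take values in $\{0,1\}$. Let the variables in $Y\cup\{w\}$ be independent and uniform, and put
$$p(x_{v_i}=1\mid x_{a_i})=\frac{1+2x_{a_i}}4,\qquad p(x_{m_i}=1\mid x_{b_i},x_{g_i})=\frac{1+2x_{b_i}x_{g_i}}4.$$
We evaluate each $f_i$ with the earlier $v$-variables set to $0$. Then $h_i$ is proportional to $\gamma_i^{x_{b_i}x_{g_i}}$ for $i<r$. By (6), $\gamma_i>1$ iff $q_i(x_{v_i}=0\mid x_{m_i})$ is smaller at $x_{m_i}=1$ than at $x_{m_i}=0$. This is equivalent to
$$\mathrm{Cov}_{q_i}(X_{v_i},X_{m_i})=\tfrac14\,\mathrm{Cov}_{f_i}(X_{a_i},X_{b_i}X_{g_i})>0.\tag{7}$$

We show by induction that (7) holds for every firing rule $i<r$. The pairs $\{b_j,g_j\}$ of the earlier firing rules form a forest, because each gate is joined to at most one earlier node. Every true node preceding $g_i$ lies in the same tree as $t$. By the claim above and the induction hypothesis, $f_i$ is a binary Markov random field on this forest, with odds ratio greater than one on each edge. Correlations in such a field multiply along paths, so $\mathrm{Cov}_{f_i}(X_{a_i},X_{b_i})>0$.

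No rule of a later gate has been used yet, so $g_i$ is isolated or is a leaf attached to $b_i$. Hence $E_{f_i}[X_{b_i}X_{g_i}\mid X_{a_i},X_{b_i}]=cX_{b_i}$ for some $c>0$. This gives (7).

Finally, consider stage $r$. Since $y$ is true, it lies in the same tree as $t$. For $x_w=0$, the factor $h_r$ is constant. The resulting $f_{r+1}$ has the same pair factors as $f_r$, so it makes $X_y$ and $X_t$ positively correlated. For $x_w=1$, the computation in (7) shows that $h_r$ is strictly increasing in $x_t$. So changing $x_w$ from $0$ to $1$ reweights $f_{r+1}$ by a strictly increasing function of $x_t$, which strictly increases the mean of $X_y$. Thus $\Phi$ depends on $x_w$. ∎

It follows that, unless $\mathrm{NC}=\mathrm P$, nested Markov inclusion of MArGs is not equivalent to algebraic inclusion together with a condition decidable in NC. This covers, for example, every first-order condition on the edges, ancestor relations and districts of the two graphs.

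## 4 A First-Order Converse

In this section, we prove the part of the conjecture that concerns infinitesimally weak dependences.

A set is *intrinsic* if it is bidirected-connected and can be reached from $V$ by steps. A set $S$ is a *parameterizing set* if for some intrinsic set $C$, it contains all sinks of $G_C$ and is contained in $C\cup\mathrm{pa}(C)$. Write $\mathcal S(G)$ for the collection of these sets.

The model $\mathcal M_n(G)$ is a smooth manifold (Evans and Richardson, 2019). By Evans (2018, Section 5), its tangent space at the uniform distribution is $\bigoplus_{S\in\mathcal S(G)}I_S$. Here $I_S$ is the space of functions of $x_S$ that sum to zero over each coordinate in $S$.

**Theorem 7.** *Let $G$ be an ADMG and $G'$ a MArG. If $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$, then $\mathcal S(G)\subseteq\mathcal S(G')$.*

*Proof.* Suppose $S\in\mathcal S(G)\setminus\mathcal S(G')$. We find a singular limit $\Sigma^*$ of matrices in $\mathcal M(G)$, and a polynomial that vanishes on $\mathcal M(G')$ but not at $\Sigma^*$.

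*The limit.* Let $C$ be an intrinsic set of $G$ that witnesses $S\in\mathcal S(G)$. Let $\Omega$ be block diagonal, equal on $C$ to the Laplacian of the bidirected part of $G_C$, and to the identity elsewhere. It is positive semidefinite, and its null space is spanned by the indicator vector $\mathbf 1_C$.

Entry $u$ of $(I-\Lambda)\mathbf 1_C$ is $\mathbf 1_C(u)-\sum_{d\in C}\lambda_{ud}$. This equals $1$ at the sinks of $G_C$, and $0$ outside $C\cup\mathrm{pa}(C)$. Every other node $u$ has a child in $C$, so its entry can be set freely using row $u$ of $\Lambda$. Choose $\Lambda$ so that $(I-\Lambda)\mathbf 1_C=\mathbf 1_S$.

Then the null space of $\Sigma^*=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$ is spanned by $\mathbf 1_S$. Replacing $\Omega$ by $\Omega+\delta I$ shows that $\Sigma^*$ is a limit of matrices in $\mathcal M(G)$.

*The polynomial.* From now on we work in $G'$. Let $y$ be the last node of $S$ in its topological order. Starting from $R=V$, alternate between the margin step to the smallest ancestral set of $G'_R$ containing $S\cap R$, and the district step to the district of $y$. After the first step, $y$ is always the last node of $R$. No margin step removes a node of $S$.

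The process stabilizes at an intrinsic set $R$ whose sinks all lie in $S$. Because $S\notin\mathcal S(G')$, there is a node $a\in S\setminus(R\cup\mathrm{pa}(R))$.

Apply these steps to a centred Gaussian with covariance $\Sigma$. After the first step, represent each kernel by one regression equation per node. The equation for $u$ expresses $x_u$ as a linear function of the earlier nodes of the current set and of the parameters, plus independent noise. A district step deletes equations, and a margin step recomputes them for the remaining nodes. Let $\rho(\Sigma)$ be the coefficient of $x_a$ in the final equation for $x_y$.

As $y$ is last, these computations invert only covariance matrices of sets that exclude $y$. Those are nonsingular whenever all noise variances other than that of $y$ are positive, and both kinds of step preserve this property. So $\rho=P/Q$ for polynomials $P$ and $Q$, where $Q$ is nonzero at every positive semidefinite $\Sigma$ whose submatrix on $V\setminus\{y\}$ is positive definite. This includes $\Sigma^*$, since its null vector has a nonzero entry at $y$.

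For $\Sigma\in\mathcal M(G')$, the final kernel is free of $x_a$ by $(**)$, so $P(\Sigma)=0$. For $\Sigma^*$, the equation for $y$ after the first step is
$$x_y=-\sum_{s\in S\setminus\{y\}}x_s,$$
without noise. District steps retain this equation. Margin steps remove none of its variables, so by uniqueness of the regression coefficients they retain it too. Hence $\rho(\Sigma^*)=-1$ and $P(\Sigma^*)\ne0$.

By continuity, $P$ does not vanish on all of $\mathcal M(G)$. This contradicts algebraic inclusion. ∎

**Corollary 8.** *Let $G$ and $G'$ be MArGs with $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$. Then $\dim\mathcal M_n(G)\le\dim\mathcal M_n(G')$. As $\varepsilon\to0$, every $p\in\mathcal M_n(G)$ within distance $\varepsilon$ of the uniform distribution is within distance $O(\varepsilon^2)$ of $\mathcal M_n(G')$. In general, $O(\varepsilon^2)$ cannot be replaced by $o(\varepsilon^2)$.*

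*Proof.* By Theorem 7, the tangent space of the first manifold at the uniform distribution is contained in that of the second. This gives the first claim, and Taylor's theorem gives the second.

In Example 1, $p$ is at distance $\Theta(\varepsilon)$ from uniform. At $x_v=1$, the means of $\kappa$ for the two values of $x_w$ differ by $2\theta\ge2\varepsilon^2$. This difference is a Lipschitz function of $p$ near the uniform distribution, and it vanishes on $\mathcal M_n(G')$. So $p$ is at distance $\Omega(\varepsilon^2)$ from $\mathcal M_n(G')$. ∎

Away from the uniform distribution, the gap can be almost maximal. Fix $\varepsilon$ in Example 1, and take $k$ disjoint copies of $G$, $G'$ and $p$. The Hellinger affinity of $p$ with members of $\mathcal M_n(G')$ is at most some $\alpha<1$, and affinities multiply over products. By Lemma 1(b), the product distribution is at total variation distance at least $1-\alpha^k$ from the nested Markov model of the $k$ copies of $G'$.

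## 5 Discussion and Future Work

Our results concern the use of an algebraic inclusion test outside the linear setting for which it was designed. For discrete data, a positive answer guarantees inclusion of the parameterizing sets. It does not guarantee that the models are nested, so it does not by itself justify a likelihood ratio test between them.

Van Ommen's conjecture would also have implied that algebraically *equivalent* MArGs are nested Markov equivalent. We do not settle that weaker statement. All inclusions in our counterexamples are strict, and Theorem 7 shows that equivalent MArGs have the same parameterizing sets. We also prove no upper bound to match Theorem 6.

It would be useful to know for which graphs $G'$ the algebraic test is correct against every $G$. Theorem 6 does not exclude a simple answer, because that question concerns one graph rather than a pair.

## 6 Conclusion

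For maximal arid graphs, algebraic inclusion does not imply nested Markov inclusion. Subject to the known implication in the other direction, the two orders can be prescribed arbitrarily, and deciding whether they agree on a given pair is P-hard. The conjectured implication holds to first order at the uniform distribution and fails at second order.

## A Additional Proofs

### A.1 Proof of Lemma 1

Kernels obtained before the first district step are margins of $p$. They have no parameters, so they satisfy the definition automatically.

(a) Place the new nodes last, in the order of their addition. If $p\in\mathcal M_n(G)$, the margin step to $W$ shows that $p(x_W)\in\mathcal M_n(H)$. The district steps to the new nodes give the factorization.

Conversely, suppose $p$ has the stated form. Its margin on an ancestral set $T$ is $p(x_{T\cap W})$ times the factors of the new nodes in $T$. So the first district step gives either one of these factors, or a kernel that is also obtained from $p(x_W)$ by steps in $H$. In both cases, this kernel and all later ones satisfy the definition.

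(b) If $p$ is in the model, each of its district kernels involves only one of the graphs. Their product is $p$, so $p$ is the product of its margins on the graphs. These margins are reached by margin steps and thus lie in the respective models.

Conversely, the margins of such a product are again products. So the first district step gives a kernel that is also obtained by steps within one of the graphs. ∎

### A.2 Proof of Lemma 2

The only nonadjacent pair is $\{w,y\}$, and $w$ has no bidirected edges. For aridity, let $C$ be bidirected-connected with $|C|\ge2$, and put $A_{r+1}=Y$. Take the largest $i$ with $C\subseteq R_i$. If $i\le r$, then $v_i$ has no bidirected neighbour in $R_i$, so $v_i\notin C$. Therefore $C$ contains a node of $A_i$, and this node has neither parents nor children in $C$. It is a sink of $G_C$, and the rest of $C$ contains another. So the condition in $(*)$ holds.

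Use the listed order as the topological order. We claim that every kernel obtained by steps has one of three forms:

1. the margin of $q_i$ on an ancestral set $T$ of $G_{R_i}$, where $0\le i\le r+1$;
2. the kernel $q_i(x_{v_i}\mid x_{A_i})$, where $i\le r$;
3. the margin of $q_i(x_{A_i})\,q_i(x_{R_{i+1}}\mid x_{A_i},x_{v_i})$ on $B\cup T$, where $i\le r$, $\varnothing\ne B\subseteq A_i$, and $T$ is a possibly empty ancestral set of $G_{R_{i+1}}$.

The distribution $p$ has form 1, and margin steps preserve this form. Consider a district step from form 1. If $T\subseteq A_i$, it changes nothing. Otherwise $T=A_i\cup\{v_i\}\cup T'$ with $T'$ ancestral in $G_{R_{i+1}}$, because $v_i$ is an ancestor of all later nodes. If $A_i\ne\varnothing$, the districts are $\{v_i\}$ and $A_i\cup T'$, which give forms 2 and 3. If $i=0$ and $A_0=\varnothing$, the step gives either form 2 or the result of a district step from $q_1(x_{T'})$, a case we have just covered.

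Steps do not change form 2. A set of form 3 is bidirected-connected, and has no directed edges at the nodes of $B$. So a district step changes nothing, and a margin step gives either form 3 or, if all of $B$ is removed, form 1 with index $i+1$. This proves the claim.

It remains to see which of these kernels impose a constraint.

- In form 1, the possible parameters are $x_{v_0},\dots,x_{v_{i-1}}$. All these nodes are parents of $T$, except for $w$ when $T=\{y\}$. That set is ancestral only for $i=r+1$, and its kernel is $\Phi$.
- In form 2, all possible parameters belong to parents of $v_i$.
- In form 3, the nodes $v_0,\dots,v_{i-1}$ are parents of $B$. The kernel can depend on $x_{v_i}$ only if $T\ne\varnothing$. In that case $v_i$ is a parent of $T$, since for $i=0$ the set $\{y\}$ is not ancestral in $G_{R_1}$.

So $\Phi$ is the only kernel that can violate the definition. It is reached by removing $v_0,A_0,\dots,v_r,A_r$ in turn and then taking the margin on $y$. Hence $p$ is in the model iff $\Phi$ is free of $x_w$. ∎
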